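# THIRD DERIVATIVES IN THE UNILATERAL OBSTACLE PROBLEM AND ITS REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ solve the obstacle problem for the Laplacian in dimension $n\ge2$, with obstacle $\psi$ and load $f$, and let $F=f-\Delta\psi$ have Hölder smoothness $s\ge1$. With no hypothesis on the free boundary or on the sign of $F$, we prove an interior $L^p$ bound for $D^3(u-\psi)$ on the noncontact set when $1\le p<2-1/(2s+1)$. If $s>1$, $p>1$ and $F$ has a positive lower bound, we also bound the curvature of the regular part of the free boundary in $L^{p-1}$, including near singular points. Both bounds can fail above this exponent. For Lipschitz $F$, the solutions $u_\varepsilon$ of the piecewise quadratic regularization of Addou, Mermri and Zahi have $u_\varepsilon-\psi$ locally bounded in $W^{3,1}$, uniformly in $\varepsilon$. Hence $D^2(u-\psi)$ has locally bounded variation.

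**Mathematics Subject Classification.** 35J86, 35R35, 65N30.

**Keywords and phrases.** Obstacle, regularization, free boundary, curvature.

## 1. Introduction

Consider a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$, and data $f\in H^{-1}(\Omega)$ and $\psi,g\in H^1(\Omega)$, with $\psi\le g$ on $\partial\Omega$. The unilateral obstacle problem asks for

$$u\in K=\{v\in H^1(\Omega):\ v\ge\psi \text{ in }\Omega,\ v=g\text{ on }\partial\Omega\}\tag{1}$$

satisfying

$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\langle f,v-u\rangle\ge0\qquad\forall v\in K.\tag{2}$$

Addou, Mermri and Zahi [1], extending [13], replace (1-2) by differentiable problems depending on $\varepsilon>0$ and estimate the resulting error. The accuracy with which those problems can be discretized depends on how much smoothness survives as $\varepsilon\to0$.

This article answers that question for third derivatives, in the interior of $\Omega$. Theorem 1 gives their integrability on the noncontact set, and Theorem 2 gives the corresponding estimate for the curvature of the free boundary. Theorem 3 is the uniform estimate for the regularized solutions. Theorem 4 shows that the critical exponent cannot be raised; the critical case itself is not decided. We finish with an application to quadratic finite elements.

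The method is a recursive covering of the free boundary by weighted balls, in which the total weight is halved at each step.

It is classical that, for smooth data, $D^2u$ is locally bounded and $\Delta u$ has locally bounded variation [3]. This gives $u\in W^{t,p}_{\rm loc}$ for $t<2+1/p$, which is the regularity used in [4]. It does not give bounded variation of $D^2u$, because the Calderón–Zygmund inequality fails in $L^1$. The free boundary is smooth near regular points [5, 14], but the estimates degenerate near singular points, whose set can be very irregular [17]. One-sided curvature bounds in the plane go back to [18].

The closest works study expansions at singular points [9, 10, 12, 16]. We borrow the linearization to the Signorini problem from [10, 16], the use of compactness and barriers from [16], and the approximation by squares of polynomials from [9, 12]. For harmonic maps and minimal currents, integral estimates across singularities were obtained in [8]. We know of no earlier estimates of this kind for (1-2).

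## 2. Formulation of the problem and main estimates

Let $s\ge1$ and write $s=k-1+\alpha$, with $k$ an integer and $0<\alpha\le1$. We put $\mathcal C^s=C^{k-1,\alpha}$, so that $\mathcal C^1$ is the Lipschitz class. Our hypothesis is
$$F=f-\Delta\psi\in\mathcal C^s(\overline\Omega).$$
We set $t^+=\max\{t,0\}$, $t^-=\min\{t,0\}$ and
$$z=u-\psi,\qquad \Gamma=\Omega\cap\partial\{z>0\},\qquad p_s=2-\frac1{2s+1}.$$
Then $z\in C^{1,1}_{\rm loc}(\Omega)$, $z\ge0$, and $F\ge0$ a.e. on $\{z=0\}$. Consequently

$$\Delta z=F\chi_{\{z>0\}}=F^+\chi_{\{z>0\}}+F^-.\tag{3}$$

By a *solution* we mean a nonnegative $C^{1,1}_{\rm loc}$ function satisfying the first equality. When $F>0$, a point of $\Gamma$ is *regular* if $\{z=0\}$ has positive upper density there. These points form $\Gamma_{\rm reg}$, whose second fundamental form is denoted by $\mathrm{II}$.

Fix an open set $\omega\Subset\Omega$. The constants in Theorems 1–3 depend only on $n,s,p,\omega,\Omega$ and on upper bounds for $\|F\|_{\mathcal C^s}$ and $\|z\|_{L^2}$, unless more is stated.

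**Theorem 1.** *If $s\ge1$ and $1\le p<p_s$, then*
$$\int_{\omega\cap\{z>0\}}|D^3z|^p\,dx\le C.$$

**Theorem 2.** *If $s>1$, $F\ge c_0>0$ and $1<p<p_s$, then, with $C$ depending also on $c_0$,*
$$\int_{\omega\cap\Gamma_{\rm reg}}|\mathrm{II}|^{p-1}\,d\mathcal H^{n-1}\le C.$$

Thus Lipschitz $F$ allows every $p<5/3$ in Theorem 1, and smooth $F$ allows every $p<2$.

For the choices c1 and c2 of [1], the regularizing function satisfies $\phi_\varepsilon'(t)=\min\{1,t^+/\varepsilon\}$ and $|\phi_\varepsilon(t)-t^+|\le\varepsilon$. The regularized problem for $z_\varepsilon=u_\varepsilon-\psi$ is

$$\Delta z_\varepsilon=F^+\phi_\varepsilon'(z_\varepsilon)+F^-,\qquad z_\varepsilon-z\in H^1_0(\Omega).\tag{4}$$

By (3) and (4), $\Delta(z_\varepsilon-z)$ is nonpositive where $z_\varepsilon<z$ and nonnegative where $z_\varepsilon>z+\varepsilon$. The maximum principle gives the familiar bound

$$0\le z_\varepsilon-z\le\varepsilon.\tag{5}$$

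**Theorem 3.** *If $F$ is Lipschitz, the solutions of (4) satisfy*
$$\sup_{0<\varepsilon\le1}\int_\omega|D^3z_\varepsilon|\,dx\le C.$$
*In particular $D^2z\in BV_{\rm loc}(\Omega)$.*

Since $\Delta z$ jumps at regular points, the exponent $1$ cannot be increased here.

We shall use the following known results (see [3, 5, 6, 7, 14, 15]).

**Lemma 1.** *Let $v$ be a solution with $F$ Lipschitz.*

*(a) Interior $C^{1,1}$ norms of $v$ are bounded in terms of $\|v\|_{L^2}$ and $\|F\|_{\mathcal C^1}$.*

*Suppose also that $F\ge c_0>0$.*

*(b) For interior balls, $\mathcal H^{n-1}(\partial\{v>0\}\cap B_t(x))\le Ct^{n-1}$. If $x\in\overline{\{v>0\}}$, then $\sup_{B_t(x)}v\ge c_0t^2/(2n)$ (nondegeneracy). The equation is preserved under locally uniform convergence of $v$ and $F$.*

*(c) If $F\in C^{m,\beta}$, with $m\ge1$ and $0<\beta<1$, then near a regular point the free boundary is a $C^{m+1,\beta}$ hypersurface, and $v$ is $C^{m+2,\beta}$ up to it from the positive side.*

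*(d) A solution in $\mathbb R^n$ with constant $F$ and bounded Hessian is convex.*

Let $\Pi=\{y_n=0\}$. A *Signorini solution* is a function $\sigma\in H^1_{\rm loc}(B_1)$, even in $y_n$ and nonnegative on $\Pi$, such that $-\Delta\sigma$ is a nonnegative measure concentrated on $\Pi\cap\{\sigma=0\}$.

**Lemma 2.** *A Signorini solution is locally $C^{1,1/2}$ on each side of $\Pi$, up to $\Pi$. If $\sigma\not\equiv0$, the set*
$$Z=\{y\in\Pi\cap B_1:\ \sigma(y)=0,\ \nabla\sigma(y',0^+)=0\}$$
*has Hausdorff dimension at most $n-2$.*

*Proof.* The regularity is proved in [2]. The boundary in $\Pi$ of $\Pi\cap\{\sigma=0\}$ has dimension at most $n-2$ by [11, Theorem 1.1]. In the relative interior of that set, $\partial_n\sigma(\cdot,0^+)$ is analytic by odd reflection. It vanishes on no open subset, by uniqueness for the Cauchy problem. Its zero set therefore has dimension at most $n-2$. □

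## 3. *A-priori* estimates for a positive right-hand side

In this section $z$ is any solution in $B_2$ with

$$F\ge1/M,\qquad \|F\|_{\mathcal C^s(B_2)}+\|z\|_{C^{1,1}(B_2)}\le M.\tag{6}$$

Fix $1<p<p_s$. The inequality $p<p_s$ is equivalent to $(p-1)/s<2(2-p)$. We can therefore choose $q\in(0,1)$ slightly above $(p-1)/s$, and then $\kappa<s$, such that

$$\kappa q>p-1,\qquad n-p-q/2>n-2.\tag{7}$$

If $s>1$ we also require $q\le p-1$.

**Cells.** Let $\eta\in(0,1)$, to be fixed in Lemma 4. A *cell* $Q$ consists of a ball $B_r(x)\subset B_{3/2}$ and a solution $v$ in that ball with $v=z$ on $\{v>0\}$. We write
$$v_Q(y)=r^{-2}v(x+ry),\qquad F_Q(y)=F(x+ry).$$
Each cell is of one of the following kinds.

- A *rough* cell has $v=z$ and $z(x)\le r^2$. We assign it the numbers $E=\eta$ and $\gamma=0$.
- A *flat* cell comes with a polynomial $A$ of degree at most $k$ and a number $E$ such that
$$A(0)=0,\qquad \gamma:=\sup_{B_1}|D^2A|\le\eta,\qquad r^\kappa\le E\le\eta,$$
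$$\|F_Q-\Delta(A^2/2)\|_{L^\infty(B_1)}\le E,\qquad\|v_Q-P\|_{L^1(B_1)}\le E.\tag{8}$$
Here either $P=(A^+)^2/2$ (a *one-sided* cell), or $P=A^2/2$ and $v=z$ (a *two-sided* cell).

The *core* and the *weight* of $Q$ are
$$Q^*=B_{r/2}(x)\cap\{v>0\},\qquad W(Q)=(E^q+\gamma)\,r^{n-p}.$$
Since $v\ge0$ and $|D^2v|\le M$, we have $z\le Cr^2$ on $Q^*$.

An *$N$-refinement* of $Q$ is a finite, possibly empty, family of cells $Q'$ with the following properties.

(R1) The ball of each $Q'$ lies in that of $Q$, with $r'\le r/4$ and $\gamma'/r'\le(\gamma+NE)/r$.

(R2) $\sum W(Q')\le W(Q)/2$.

(R3) The remainder $R(Q)=Q^*\setminus\bigcup Q'^*$ is relatively compact in $\{z>0\}$, and $\int_{R(Q)}|D^3z|^p\le N\,W(Q)$.

We first linearize the problem on very flat cells.

**Lemma 3.** *Let $Q_j$ be flat cells, all one-sided or all two-sided, for solutions satisfying (6). Assume $E_j+\gamma_j\to0$. Write $v_j,F_j$ for the rescaled functions, and set*
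$$w_j=\frac{v_j-P_j}{E_j},\qquad G_j=\frac{F_j-\Delta(A_j^2/2)}{E_j}.$$
*After a rotation and along a subsequence, $A_j\to ay_n$ with $a>0$, $G_j\to G$ uniformly, and $w_j\to w$ in $L^1_{\rm loc}(B_1)$ and locally uniformly off $\Pi$. Moreover:*

*(a) There is an analytic function $b$ in $B_1$ with $\Delta(ay_nb)=G$, such that*
$$w=ay_n^+b\quad\text{(one-sided case)},\qquad w=ay_nb+\sigma\quad\text{(two-sided case)},$$
*where $\sigma$ is a Signorini solution.*

*(b) Put $\Lambda=\Pi$ in the first case and $\Lambda=\Pi\cap\{\sigma=0\}$ in the second. Let $D\subset B_1\setminus\Lambda$ be a closed ball. For large $j$, either $v_j=0$ on $D$, or $v_j>0$ on $D$ and*
$$\|D^3v_j\|_{L^p(D)}\le C(E_j+\gamma_j).$$
*Here $C$ depends only on $n,s,p,M$ and $\operatorname{dist}(D,\Lambda\cup\partial B_1)$.*

*Proof.* We have $|\nabla A_j(0)|^2=F_j(0)+O(E_j)$ and $D^2A_j\to0$, which gives the limit of $A_j$.

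The function $F_j$ differs from a polynomial of degree $k-1$ by $O(r_j^s)$ in $W^{1,\infty}(B_1)$, and $r_j^s/E_j\le r_j^{s-\kappa}\to0$. Thus $G_j$ is a polynomial of bounded degree plus $o(1)$ in $W^{1,\infty}$. Since $|G_j|\le1$, it is bounded in $W^{1,\infty}$ and subconverges to a polynomial $G$. Choose a polynomial $b_0$ with $\Delta(ay_nb_0)=G$.

Where $w_j>0$ we have $v_j>0$, so $\Delta w_j\ge-1$. Where $w_j<0$ we have $P_j>0$, so $\Delta w_j\le1$. Kato's inequality gives

$$\Delta(\pm w_j)^+\ge-1.\tag{9}$$

Together with $\|w_j\|_{L^1}\le1$, this bounds $w_j$ in $L^\infty_{\rm loc}\cap H^1_{\rm loc}$. We extract a limit $w$, weakly in $H^1_{\rm loc}$ and strongly in $L^1_{\rm loc}$.

In particular $v_j-P_j\to0$ locally uniformly. On compact subsets of $\{y_n>0\}$ we therefore have $v_j>0$ and $\Delta w_j=G_j$ for large $j$. In the two-sided case the same holds in $\{y_n<0\}$.

In the one-sided case, nondegeneracy gives $v_j=P_j=0$ on compact subsets of $\{y_n<0\}$ for large $j$. Hence $w$ vanishes there and has zero trace on $\Pi$. Odd reflection of $w-ay_nb_0$ from the upper half-ball proves (a).

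In the two-sided case, $\Delta w_j\le G_j$ throughout $B_1$. Thus $\mu=G-\Delta w$ is a nonnegative measure on $\Pi$, and we may take $w$ lower semicontinuous. On the open set $\{w>0\}$, (9) gives $\Delta w\ge-1$, so $\mu$ vanishes there.

Next, $w_j\ge0$ on $\{A_j=0\}$, and the maps $y\mapsto(y',A_j(y)/a)$ tend to the identity in $C^1$. By weak continuity of the trace, $w\ge0$ on $\Pi$. As $\mu\in H^{-1}_{\rm loc}$ does not charge sets of zero capacity, it is concentrated on $\Pi\cap\{w=0\}$. So the even part of $w-ay_nb_0$ is a Signorini solution, and its odd part is harmonic. This proves (a).

Suppose that $\sigma(y)>0$ at a point $y\in\Pi$. The mean value inequality for $\Delta w_j\le1$ gives $w_j>0$, hence $v_j>0$, in a fixed neighbourhood of $y$ for large $j$. This completes the alternative in (b). The estimate follows from the interior $W^{3,p}$ estimate for $\Delta w_j=G_j$ and from $|D^3(A_j^2)|\le C\gamma_j$. □

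**Lemma 4.** *There is $\eta=\eta(n,s,p,M)\in(0,1)$ such that every flat cell has a $1/\eta$-refinement.*

*Proof.* Otherwise there are $\eta_j\to0$ and corresponding flat cells $Q_j$, all of one kind, with no $1/\eta_j$-refinement. We apply Lemma 3 and construct a refinement for large $j$.

We work in rescaled variables. Constants may depend on the limit functions, but not on $j$, nor on the centres $\xi$ and radii $\theta$ being chosen. All radii are fixed before $j\to\infty$.

*Step 1: correction of the polynomial.* Let $S\subset\Pi\cap\overline B_{1/2}$ be compact, and let $\beta$ be analytic near $S$ with $\Delta(ay_n\beta)=G$. For $\xi\in S$, let $T$ be the Taylor polynomial of degree $k$ of $\beta$ at $\xi$. Put $A_j'=A_j+E_jT$, and choose $\xi_j\to\xi$ with $A_j'(\xi_j)=0$. Then

$$\frac{A_j'^2-A_j^2}{2E_j}\to ay_nT\ \text{ in }C^2,\qquad\frac{(A_j'^+)^2-(A_j^+)^2}{2E_j}\to ay_n^+T\ \text{ uniformly}.\tag{10}$$

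For small $\theta$ we have, on $B_{2\theta}(\xi)$,

$$|y_n(\beta-T)|\le C\theta^{k+2},\qquad|\Delta(y_n(\beta-T))|\le C\theta^k.\tag{11}$$

A new cell will have the ball $B_\theta(\xi_j)$ and the polynomial $\theta^{-1}A_j'(\xi_j+\theta y)$. By (10) and (11), its first norm in (8) is at most $C\theta^kE_j$ for large $j$. Also
$$\gamma'\le\theta(\gamma_j+CE_j).$$
This gives $\gamma'\le\eta_j$ for small $\theta$, and (R1) for large $j$. Note that $B_{\theta/4}(\xi)\subset B_{\theta/2}(\xi_j)$ for large $j$.

*Step 2: the one-sided case, and the case $\sigma\equiv0$.* Take $S=\Pi\cap\overline B_{1/2}$ and $\beta=b$, and keep the function $v_j$. By Lemma 3(a), (10) and (11), the second norm in (8) is also at most $C\theta^kE_j$. Since $\kappa<k$, for small $\theta$ we obtain flat cells of the same kind with $E'=\theta^\kappa E_j$. This choice preserves $r'^\kappa\le E'$.

Cover $S$ by at most $C\theta^{1-n}$ balls $B_{\theta/4}(\xi)$. The corresponding cells satisfy

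$$\sum W(Q')\le C\big(\theta^{1-p+\kappa q}+\theta^{2-p}\big)W(Q_j).\tag{12}$$

By (7), the factor is as small as we wish.

*Step 3: the case $\sigma\not\equiv0$, near $Z$.* For $\xi\in Z\cap\overline B_{1/2}$ we have $|\sigma|\le C\theta^{3/2}$ on $B_{2\theta}(\xi)$. Step 1 with $\beta=b$ gives the two-sided conditions (8) with $E'=C\theta^{-1/2}E_j\ge E_j$.

If $E'\le\eta_j$ we take this two-sided cell. Otherwise we take the rough cell on the same ball. It has smaller weight, and it is admissible because $v_j(\xi_j)\to0$. In both cases
$$W(Q')\le C\theta^{n-p-q/2}\,W(Q_j).$$
By Lemma 2 and (7), we can cover the compact set $Z\cap\overline B_{1/2}$ by finitely many balls $B_{\theta/4}(\xi)$, of varying radii, with $\sum\theta^{n-p-q/2}$ arbitrarily small. Fix such a cover whose cells have total weight at most $W(Q_j)/4$.

*Step 4: the case $\sigma\not\equiv0$, on the rest of $\Lambda$.* Let $S$ be the compact part of $\Lambda\cap\overline B_{1/2}$ left uncovered in Step 3. On $S$ the tangential gradient of $\sigma$ vanishes, so $\partial_n\sigma(\cdot,0^+)<0$. This inequality persists near $S$ and forces $\sigma=0$ on $\Pi$ there.

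By reflection, in the $4\rho$-neighbourhood $U$ of $S$ we can write
$$\sigma=-a|y_n|H,$$
where $H$ is analytic and positive and $y_nH$ is harmonic. We take $\rho$ so small that $U\Subset B_1$ and $aH\ge2n\rho$ in $U$.

Put $\tilde A_j=A_j+E_jb$. We claim that, for large $j$,

$$v_j(\zeta)=0\quad\text{whenever }\tilde A_j(\zeta)=0\text{ and }\operatorname{dist}(\zeta,S)\le\rho.\tag{13}$$

Indeed, $F_j-\Delta(\tilde A_j^2/2)=o(E_j)$ in $U$. The functions $\tilde w_j=(v_j-\tilde A_j^2/2)/E_j$ tend to $\sigma$ in $L^1(U)$ and locally uniformly off $\Pi$. As in (9), $\Delta\tilde w_j^+\ge-1$. Since $\sigma\le0$ in $U$, the mean value inequality gives $\tilde w_j^+\to0$ locally uniformly in $U$.

Consider
$$\Psi_j(y)=|y-\zeta|^2-2na^{-2}\tilde A_j(y)^2.$$
On $\partial B_\rho(\zeta)$ we have $|y_n|\le\rho+o(1)$, and hence, uniformly in $\zeta$,
$$\Psi_j=\rho^2-2ny_n^2+o(1)\ge\sigma+\rho^2-o(1).$$
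Thus $\tilde w_j\le\Psi_j$ on this sphere. Where $4ny_n^2\le\rho^2$ this follows from $\tilde w_j^+\to0$, and elsewhere it follows from uniform convergence.

Since $\Delta\Psi_j\to-2n$, the function $\Phi_j=\tilde A_j^2/2+E_j\Psi_j$ satisfies $\Phi_j\ge0$ and $\Delta\Phi_j\le F_j$. Therefore $v_j-\Phi_j$ is subharmonic where it is positive. The maximum principle gives $v_j\le\Phi_j$ in $B_\rho(\zeta)$. As $\Phi_j(\zeta)=0$, (13) follows.

By (13), $v_j$ and its gradient vanish on the hypersurface $\{\tilde A_j=0\}$ near $S$. So $v_j$ splits there into the two solutions
$$v_{j,1}=v_j\chi_{\{\tilde A_j>0\}},\qquad v_{j,2}=v_j\chi_{\{\tilde A_j<0\}}.$$
We have $v_{j,1}-(\tilde A_j^+)^2/2=E_j\tilde w_j\chi_{\{\tilde A_j>0\}}$, and hence
$$\frac{v_{j,1}-(A_j^+)^2/2}{E_j}\to ay_n^+(b-H)\quad\text{in }L^1\text{ near }S.$$
The one-sided construction of Step 2 thus applies on $S$ to $v_{j,1}$, with $\beta=b-H$. It applies to $v_{j,2}$ after replacing $A_j,y_n,\beta$ by $-A_j,-y_n,-b-H$. We use the same centres $\xi$ and radius $\theta$ for both. By (12), the total weight of these cells is at most $W(Q_j)/4$ for small $\theta$.

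*Step 5: the remainder.* In all cases (R2) holds, and the chosen balls $B_{\theta/4}(\xi)$ cover $\Lambda\cap\overline B_{1/2}$. The rescaled remainder therefore lies in $L\cap\{v_j>0\}$, for a fixed compact set $L\subset B_1\setminus\Lambda$. Cover $L$ by finitely many balls as in Lemma 3(b). This gives (R3) with a constant independent of $j$, because $(E_j+\gamma_j)^p\le C(E_j^q+\gamma_j)$. For large $j$ we have a $1/\eta_j$-refinement, a contradiction. □

From now on $\eta$ is fixed.

**Lemma 5.** *There is $r_0=r_0(n,s,p,M)\in(0,1/4)$ such that every rough cell with $r\le r_0$ has a $1/r_0$-refinement.*

*Proof.* Otherwise there are rough cells with $r_j\le1/j$ and no $j$-refinement. The rescaled functions satisfy $v_j\ge0$, $v_j(0)\le1$ and $|D^2v_j|\le M$ on balls exhausting $\mathbb R^n$. They subconverge to a global solution $V$ with a constant right-hand side $F_0>0$. By Lemma 1(d), the set $\Lambda=\{V=0\}$ is convex.

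If $\Lambda$ has empty interior, then $\Delta V=F_0$ everywhere. So $V$ is a quadratic polynomial, and $\Lambda$ is empty or an affine subspace. If it is empty or has dimension at most $n-2$, cover $\Lambda\cap\overline B_{1/2}$ by at most $C\theta^{2-n}$ balls $B_{\theta/2}(\xi)$ with $\xi\in\Lambda\cap\overline B_{1/2}$. For large $j$ the balls $B_\theta(\xi)$ give rough cells, of total weight at most $C\theta^{2-p}W(Q_j)$.

In the remaining cases $\Lambda$ is a hyperplane or has interior points. In the latter case all its boundary points are regular, by convexity. Near $\partial\Lambda\cap\overline B_1$ we then have, respectively,
$$V=\mathcal A^2/2\qquad\text{or}\qquad V=(\mathcal A^+)^2/2,$$
where $\mathcal A$ is a smooth defining function of $\partial\Lambda$. In the second case this follows from Lemma 1(c): outside $\Lambda$, $V$ is the squared distance to $\partial\Lambda$ times a smooth positive function.

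The function $\Delta(\mathcal A^2/2)-F_0$ vanishes on $\{\mathcal A\ge0\}$, hence to infinite order on $\partial\Lambda$. For $\xi\in\partial\Lambda\cap\overline B_{1/2}$, use on $B_\theta(\xi)$ the rescaled Taylor polynomial of degree $k$ of $\mathcal A$. Both norms in (8) are at most $C\theta^k+o(1)$. For small $\theta$ and large $j$ we obtain flat cells with $E'=\theta^\kappa$ and $\gamma'\le C\theta$. A cover of $\partial\Lambda\cap\overline B_{1/2}$ by $C\theta^{1-n}$ balls $B_{\theta/2}(\xi)$ gives (12), with $C$ depending on $\eta$.

In each case we fix $\theta$ so that (R2) holds. Near any point outside $\partial\Lambda$, for large $j$, either $v_j>0$ or, by nondegeneracy, $v_j=0$. Interior estimates give (R3) with a constant independent of $j$, and (R1) holds likewise. This is a contradiction. □

**Lemma 6.** *Under (6), for $1<p<p_s$,*
$$\int_{B_1\cap\{z>0\}}|D^3z|^p\,dx\le C(n,s,p,M).$$
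*If $s>1$, the same bound holds for $\int_{B_1\cap\Gamma_{\rm reg}}|\mathrm{II}|^{p-1}d\mathcal H^{n-1}$.*

*Proof.* Cover $\overline B_{5/4}\cap\{z=0\}$ by a bounded number of balls $B_{r_0/4}(x)$ centred in that set. Start from the rough cells on $B_{r_0}(x)$, and refine indefinitely by Lemmas 4 and 5. By (R2), the sum over all generations satisfies

$$\sum_QW(Q)\le C.\tag{14}$$

The points of $B_1\cap\{z>0\}$ outside the initial cores are at distance at least $r_0/4$ from $\{z=0\}$, so interior estimates apply there. Since $z\le Cr^2$ on a core, any other point of $B_1\cap\{z>0\}$ belongs to cores of only finitely many generations. It therefore lies in some remainder. Now (R3) and (14) give the first bound.

Let $s>1$ and $x_0\in B_1\cap\Gamma_{\rm reg}$. Remainders are relatively compact in $\{z>0\}$. Hence there is an infinite chain of successive cells $Q_0,Q_1,\dots$ with $x_0\in\overline{Q_i^*}$. We claim that

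$$|D^3z(x_0)|\le C\,m,\qquad m:=\sum_iE_i/r_i,\tag{15}$$

where the derivative is taken from the positive side.

We may suppose $m<\infty$. Then $E_i\le mr_i$, and (R1) gives $\gamma_i\le Cmr_i$. So the cells are eventually flat, and Lemma 3 applies to a subsequence. Part (b), with $D=\overline B_{1/4}(e_n/2)$, provides balls in $\{z>0\}$ shrinking to $x_0$ on which the mean of $|D^3z|^p$ is at most $Cm^p$. By Lemma 1(c), $D^3z$ is continuous up to $\Gamma$ near $x_0$. This proves (15).

On $\Gamma_{\rm reg}$ we have $D^2z=F\,\nu\otimes\nu$, with $\nu$ the unit normal. Tangential differentiation gives $|\mathrm{II}|\le C|D^3z|$. Since $0<p-1<1$, (15) yields
$$|\mathrm{II}|^{p-1}\le C\sum_Q(E/r)^{p-1}\chi_{B_r(x)}\quad\text{on }B_1\cap\Gamma_{\rm reg}.$$
By Lemma 1(b), the integral of the right side over $\Gamma$ is at most $C\sum_QE^{p-1}r^{n-p}$. This is bounded by (14), because $q\le p-1$. □

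Theorem 2 follows by covering $\omega$ with balls of a fixed radius and rescaling.

## 4. *A-priori* estimates for the general and regularized problems

We now allow $F$ to vanish or change sign. Let $0\le\varepsilon\le1$ and $z_0=z$. Put $\rho_0=\min\{1,\operatorname{dist}(\omega,\partial\Omega)/8\}$ and
$$\rho(x)=\min\big\{\rho_0,\ \operatorname{dist}(x,\{z\le\varepsilon\})+|F(x)|+\varepsilon^{1/3}\big\}.$$

Fix $x\in\omega$ with $\rho=\rho(x)>0$. Then $|F|\le C\rho$ in $B_{4\rho}(x)$ and $z\le C\rho^3$ in $B_\rho(x)$. This is clear if $\rho=\rho_0$. Otherwise $|F(x)|\le\rho$, and $\overline B_\rho(x)$ contains a point where $z\le\rho^3$, so the bound for $z$ follows from Harnack's inequality.

Let $r=c\rho$, with $c>0$ small and fixed, and set
$$\tilde z_\varepsilon(y)=r^{-3}z_\varepsilon(x+ry),\qquad\tilde F(y)=r^{-1}F(x+ry),\qquad\tilde\varepsilon=r^{-3}\varepsilon.$$
Relations (3)–(5) keep their form, and third derivatives are unchanged. In $B_4$, the quantities $\tilde z_\varepsilon$, $\tilde\varepsilon$ and $\|\tilde F\|_{\mathcal C^s}$ are bounded by $C$. At least one of the following cases occurs.

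(i) $F(x)\ge\rho/3$. Then $\tilde F\ge1$ in $B_4$. By Lemma 1(a), $\tilde z_0$ is bounded in $C^{1,1}(B_3)$ and satisfies (6).

(ii) $F(x)\le-\rho/3$ or $\operatorname{dist}(x,\{z\le\varepsilon\})\ge\rho/3$. Then $\Delta\tilde z_\varepsilon=\tilde F$ in $B_4$.

(iii) $\varepsilon^{1/3}\ge\rho/3$. Then $\tilde\varepsilon\ge1$. The gradient estimate for (4) shows that $\Delta\tilde z_\varepsilon$ has bounded Lipschitz norm in $B_3$.

In cases (ii) and (iii), interior estimates bound $\tilde z_\varepsilon$ in $W^{3,2}(B_1)$.

*Proof of Theorem 1.* By Hölder's inequality we may take $p>1$. Let $\varepsilon=0$, so that $\rho>0$ on $\{z>0\}$. Using Lemma 6 in case (i), we obtain in every case
$$\int_{B_{r/2}(x)\cap\{z>0\}}|D^3z|^p\le Cr^n.$$
By Vitali's lemma, $\omega\cap\{z>0\}$ is covered by such balls for which the $B_{r/10}(x)$ are disjoint. Then $\sum r^n\le C$. □

*Proof of Theorem 3.* By the same covering argument, it suffices to bound $\int_{B_{1/2}}|D^3\tilde z_\varepsilon|$ in case (i). We drop the tildes and put $\delta=\sqrt\varepsilon$. If $\delta\ge1/4$ we argue as in (iii), so let $\delta<1/4$.

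We first recall an estimate of [6]:

$$\int_{B_{5/2}\cap\{|\nabla z|<t\}}|D^2z|^2\le Ct.\tag{16}$$

To obtain it, test $\Delta\partial_iz=\partial_iF$ in $\{z>0\}$ with a cutoff times $(T_t-T_\tau)(\partial_iz)$, where $T_t$ is truncation at $\pm t$, and let $\tau\to0$.

Let $S=B_2\cap\{0<z\le\varepsilon\}$ and $d=\min\{1/4,\operatorname{dist}(\cdot,S)\}$. If $x\in S$ and $\delta\le t\le1/4$, then $z\le Ct^2$ and $|\nabla z|\le Ct$ in $B_t(x)$. By nondegeneracy, $B_t(x)$ contains a ball of radius $ct$ on which $z>0$, and hence $|D^2z|\ge c$. By (16), at most $Ct^{1-n}$ such balls $B_t(x)$ can be disjoint. Therefore

$$|B_1\cap\{d<t\}|\le Ct\qquad(t\ge\delta).\tag{17}$$

We claim that, for $x\in B_1$ and $D=B_{\delta/8}(x)$,

$$\int_D|D^3z_\varepsilon|\le\frac{C\delta^2|D|}{(\delta+d(x))^3}+\int_{D\cap\{z>0\}}|D^3z|.\tag{18}$$

The function $V(y)=\varepsilon^{-1}z_\varepsilon(x+\delta y)\ge0$ solves $\Delta V=F(x+\delta y)\min\{1,V\}$. Applying the gradient estimate and then the $W^{3,2}$ estimate, we find

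$$\int_D|D^3z_\varepsilon|\le C\delta^{-3}|D|\sup_{B_{\delta/4}(x)}z_\varepsilon.\tag{19}$$

If $d(x)\le\delta$, the supremum is at most $C\varepsilon$, and (18) follows.

If $d=d(x)>\delta$, then by connectedness either $z>\varepsilon$ or $z=0$ throughout $B_d(x)$. In the first case $z_\varepsilon-z$ is harmonic there, and (5) gives $|D^3(z_\varepsilon-z)|\le C\varepsilon d^{-3}$ on $D$.

In the second case $0\le z_\varepsilon\le\varepsilon$ and $\Delta z_\varepsilon\ge\delta^{-2}z_\varepsilon$. Comparison gives
$$z_\varepsilon(y)\le2\varepsilon\,e^{-d/(\sqrt n\,\delta)}\sum_{i=1}^n\cosh\frac{y_i-x_i}{\delta}\qquad\text{in }B_d(x),$$
and (19) again yields (18).

Integrate (18) over $x\in B_{3/4}$. By (17) and Lemma 6,
$$\int_{B_{1/2}}|D^3z_\varepsilon|\le C\sum_{i\ge0}\delta^2(2^i\delta)^{-2}+\int_{B_1\cap\{z>0\}}|D^3z|\le C.$$
This proves the uniform bound. Since $z_\varepsilon\to z$ uniformly, the third distributional derivatives of $z$ are locally finite measures. □

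## 5. Optimality of the exponents

The examples are rows of thin contact sets, in the spirit of [17].

**Theorem 4.** *Let $n\ge2$ and $s\ge1$. There is a problem (1-2) in a ball, with $\psi=0$, $F\in\mathcal C^s$ and $F\ge1/2$, for which the integrals in Theorems 1 and 2 are infinite on some $\omega\Subset\Omega$ for every $p>p_s$. There is also such a problem with $F\in C^\infty$ for which they are infinite when $p=2$.*

*Proof.* By adding inactive variables, it suffices to treat $n=2$. Let $0<\mu\le1/2$, $\lambda^2=1-\mu^2$ and $\zeta=y_1+iy_2$. The ellipse $y_1^2+y_2^2/\mu^2=1$ has the Schwarz function
$$\mathcal S(\zeta)=\lambda^{-2}\Big((1+\mu^2)\zeta-2\mu\sqrt{\zeta^2-\lambda^2}\Big),$$
which is holomorphic outside the ellipse and equal to $\bar\zeta$ on it.

The associated classical solution $U_\mu$ is defined by $U_\mu=0$ inside the ellipse and $4\partial_\zeta U_\mu=\bar\zeta-\mathcal S$ outside. Outside, its Hessian has eigenvalues $(1\pm|\mathcal S'|)/2$, and $|\mathcal S'|<1$ by the maximum principle. So $U_\mu$ is a convex solution with $F=1$, positive outside the ellipse.

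Since $\mathcal S=\zeta+O(\mu)$ on bounded sets, $U_\mu-y_2^2/2$ and each of its derivatives are $O(\mu)$ on $\{2\le|y|\le3\}$.

We have $\mathcal S''=2\mu(\zeta^2-\lambda^2)^{-3/2}$. Hence $|D^3U_\mu|\ge c\mu^{-2}$ on the half-disc $\{|\zeta-1|<\mu^2,\ y_1>1\}$. Likewise, the curvature of the ellipse is at least $c\mu^{-2}$ on an arc of length $\mu^2$. Both integrals for $U_\mu$ in $B_2$ are thus at least $c\mu^{2(2-p)}$.

Take $\vartheta\in C_c^\infty(B_3)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $B_2$. Put $V_\mu=\vartheta\,(U_\mu-y_2^2/2)$. Let $\ell_i=1/(i\log^2i)$ for $i\ge i_0$. As $\sum\ell_i<\infty$, we can place disjoint discs $B_{3\ell_i}(\xi_i)$ in a bounded set, with centres on the axis $\{x_2=0\}$. Define
$$z(x)=\frac{x_2^2}2+\sum_i\ell_i^2\,V_{\mu_i}\Big(\frac{x-\xi_i}{\ell_i}\Big).$$

In each disc, $z$ is a convex combination of two nonnegative functions. Its zero set consists of the rescaled filled ellipses and a subset of the axis. Thus $z$ is a solution for which $F-1$ is a sum of smooth functions with disjoint supports. The derivatives of order $m\ge0$ of the $i$-th term are bounded by $C_m\mu_i\ell_i^{-m}$. Both integrals are at least
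$$c\sum_i(\mu_i^2\ell_i)^{2-p}.$$

For $\mu_i=\ell_i^s$ we have $F\in\mathcal C^s$, and the series diverges when $(2s+1)(2-p)<1$, that is, when $p>p_s$. For $\mu_i=e^{-1/\ell_i}$ we have $F\in C^\infty$, and it diverges when $p=2$. In both cases $F\ge1/2$ if $i_0$ is large. Finally, take for $\Omega$ a large ball, with $f=F$ and $g=z$. □

In particular, smooth data do not imply $H^3$ regularity on the noncontact set.

## 6. Error estimate for the regularized discrete problem

Let $\Omega$ be a polyhedron. Let $V_h$ be the space of continuous piecewise quadratic functions on a shape-regular simplicial mesh of size $h$. As in [1], suppose that the trace of $g$ is that of an element of $V_h$. The regularized discrete solution $u_{h,\varepsilon}$ minimizes
$$J_\varepsilon(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2+F^+\phi_\varepsilon(v-\psi)+(F^-+\Delta\psi)v\Big)dx$$
among $v\in V_h$ with $v=g$ on $\partial\Omega$. We include $\varepsilon=0$ by setting $\phi_0(t)=t^+$. Our estimates are interior, so regularity near $\partial\Omega$ has to be assumed.

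**Corollary.** *Let $f$ be Lipschitz and $\psi\in W^{3,\infty}(\Omega)$. Assume that $u$ is $W^{3,\infty}$ near $\partial\Omega$. Then*
$$\|\nabla(u-u_{h,\varepsilon})\|_{L^2(\Omega)}\le C\big(h^{3/2}+\varepsilon^{1/2}\big),$$
*with $C$ independent of $h$ and $\varepsilon$.*

*Proof.* By Lemma 1(a) and Theorem 3, $D^2u\in L^\infty(\Omega)\cap BV(\Omega)$. The interpolant $v_h$ of [19] preserves the boundary values and satisfies
$$\|u-v_h\|_{L^1}\le Ch^3,\qquad\|\nabla(u-v_h)\|_{L^1}\le Ch^2,\qquad\|\nabla(u-v_h)\|_{L^\infty}\le Ch.$$
The first two bounds extend from $W^{3,1}$ by approximation. The last two give $\|\nabla(u-v_h)\|_{L^2}^2\le Ch^3$.

For $v-u\in H_0^1(\Omega)$, equation (3) gives
$$J_0(v)-J_0(u)=\tfrac12\|\nabla(v-u)\|_{L^2}^2+\int_\Omega F^+\big[(v-\psi)^+-z-\chi_{\{z>0\}}(v-u)\big]dx.$$
The bracket lies between $0$ and $|v-u|$. Since $|J_\varepsilon-J_0|\le C\varepsilon$, we conclude that
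$$\tfrac12\|\nabla(u_{h,\varepsilon}-u)\|_{L^2}^2\le J_0(v_h)-J_0(u)+C\varepsilon\le C(h^3+\varepsilon).\qquad\square$$
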